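# A square-root barrier for Boole–Bonferroni variance reduction under equicorrelated normal distributions, motivated by probability maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove lower bounds for the simulation procedures proposed for gradient estimation in randomized probability maximization. Our example is the $n$-dimensional standard normal distribution with a fixed common correlation $\rho\in(0,1)$, at the diagonal point of a fixed probability level, as $n\to\infty$. At fixed relative accuracy, crude Monte Carlo needs a bounded sample for the function value, but $n^{\rho+o(1)}$ points for the conditional probability defining a gradient component. In the latter task, Deák's basic estimator asymptotically retains all of the variance, and Genz's retains one half. The best control variate built from intersections of at most $m\le\sqrt n\log n$ events retains the fraction $e^{-m^2/n}$. For the function value, we find the limits of the optimal variance and of the optimal upper bound of order $m$. Orders up to $n^{1/2-\varepsilon}$ give asymptotically nothing.

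**Keywords** Probabilistic problems · Gradient estimation · Variance reduction · Boole–Bonferroni bounds

## 1 Introduction

We study the effort of gradient estimation in the probability maximization problem

$$\min\ \phi(\boldsymbol z)\quad\text{subject to}\quad \boldsymbol z\in\mathcal P,\qquad \phi(\boldsymbol z)=-\log F(\boldsymbol z), \tag{1}$$

where $\mathcal P$ is a polyhedron and $F$ is the distribution function of a nondegenerate normal vector $\boldsymbol\xi\in\mathbb R^n$ with standard marginals. Let $\psi$ and $\Phi$ denote the standard normal density and distribution function, and let $\overline\Phi=1-\Phi$. The partial derivatives are

$$\frac{\partial F(\boldsymbol z)}{\partial z_i}=\psi(z_i)\,\mathrm P\big(\xi_j\le z_j\ (j\ne i)\ \big|\ \xi_i=z_i\big). \tag{2}$$

Fábián et al. (2019) solve (1) by column generation, obtaining new columns by line searches along unbiased gradient estimates $\boldsymbol G$. Their condition (67) is $\mathrm E\|\boldsymbol G-\nabla\phi\|^2\le\sigma^2\|\nabla\phi-\overline{\boldsymbol u}\|^2$, where $\overline{\boldsymbol u}$ is the current dual solution. Once $\|\nabla\phi-\overline{\boldsymbol u}\|\le\|\nabla\phi\|$, this implies

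$$\mathrm E\|\boldsymbol G-\nabla\phi\|^2\le\sigma^2\|\nabla\phi\|^2. \tag{3}$$

They propose to estimate the conditional probabilities in (2) by the procedures of Genz (1992), Deák (1980), Szántai (1988) or Ambartzumian et al. (1998), and they regard one gradient component as about as expensive as one function value.

Szántai's procedure uses second-order Boole–Bonferroni bounds as control variates. Szántai (2000) improved it with sharper bounds, and Fábián et al. (2019, Sect. 6.3) point to higher orders as a source of further variance reduction. For worst-case systems of events, order about $\sqrt n$ is known to be necessary (Linial and Nisan 1990; see Sect. 7.1). Those systems are constructed for the purpose, and do not tell us what happens with normal data.

In the present paper we determine how much these procedures can achieve in the following example.

**Assumption 1** The components of $\boldsymbol\xi$ have a common correlation $\rho$. The point is $\boldsymbol z=(b,\dots,b)$, with $b=b_n$ determined by $F(\boldsymbol z)=p$. The numbers $\rho,p\in(0,1)$ are fixed, and $n\to\infty$.

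By symmetry and logconcavity, this point solves (1) under the budget constraint $\sum_i z_i\le nb$. The level $p$ may be high. Nevertheless, the conditional probability in (2), denoted by $q$, turns out to be $n^{-\rho+o(1)}$. We obtain the following asymptotic variances per sample point.

| Estimator of $q$ | Variance |
|---|---|
| Crude Monte Carlo | $\sim q$ |
| Deák's estimator, one direction | $\sim q$ |
| Genz's estimator, any ordering | $\sim q/2$ |
| Best control variate of order $m\le\sqrt n\log n$ | $\sim q\,e^{-m^2/n}$ |

Thus, for fixed $\sigma$ and orders $m=O(\sqrt n)$, componentwise estimation by these procedures takes at least $n^{1+\rho-o(1)}$ points to meet (3). With control variates, a gradient component becomes as cheap as a function value, at equal relative accuracy, only at order $m\sim\sqrt{\rho n\log n}$.

Section 2 defines estimators and bounds of order $m$, and extends the variance bound to distribution-free unbiased procedures with adaptive, bounded sample sizes. Section 3 describes the example. Sections 4 and 5 prove the entries of the table, and Sect. 6 applies them to (3). Section 7 treats function values and deterministic bounds.

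Assumption 1 is in force from Sect. 3 on, and inequalities there are asserted for large $n$. The letters $c,C$ denote positive constants independent of $n$, and $x_n\sim y_n$ means $x_n/y_n\to1$.

## 2 Estimators and bounds of a given order

Consider $d$ events determined by a random vector. Let $\boldsymbol X\in\{0,1\}^d$ be the vector of their indicators, $\mu=\sum_iX_i$, and $I=\mathbf 1\{\mu=0\}$. We wish to estimate $\pi=\mathrm EI>0$. The *data of order $m$* are the probabilities of all intersections of at most $m$ of the events.

### 2.1 Polynomial formulations

The data of order $m$ determine $\mathrm EP(\boldsymbol X)$ for every polynomial $P$ of degree at most $m$. Hence $I-P(\boldsymbol X)+\mathrm EP(\boldsymbol X)$ is an available unbiased estimator. The least variance of such an estimator is

$$V_m=\min_{\deg P\le m}\mathrm E\big(I-P(\boldsymbol X)\big)^2. \tag{4}$$

Szántai's estimator with fixed regression weights has this form with $m=2$. So does the variant using the bound of Hunter (1976). The cherry trees of Bukszár and Prékopa (2001) give $m=3$.

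The orthogonal projection of $I$ onto these polynomials has squared norm $\max_P(\pi P(\boldsymbol0))^2/\mathrm EP^2$. Therefore

$$V_m=\pi-\frac{\pi^2}{\Lambda_m},\qquad \Lambda_m=\min\{\mathrm EP^2\mid \deg P\le m,\ P(\boldsymbol 0)=1\}. \tag{5}$$

Let $\underline\pi_m$ and $\overline\pi_m$ be the least and greatest values of $\mathrm P(\mu=0)$ compatible with the data of order $m$. These are the best bounds valid for arbitrary events. By linear programming duality (Hailperin 1965; Prékopa 1988),

$$\underline\pi_m=\max_{\deg P\le m,\ P\le I}\mathrm EP,\qquad \overline\pi_m=\min_{\deg P\le m,\ P\ge I}\mathrm EP. \tag{6}$$

We use the symmetrization of Minsky and Papert (1969).

**Observation 2** *If $\boldsymbol X$ is exchangeable, then in* (4)–(6) *it suffices to consider univariate polynomials in $\mu$ of degree at most $m$.*

*Proof* Average $P$ over all permutations of the coordinates. On $\{0,1\}^d$, the result is a linear combination of $\binom\mu j$, $j\le m$. Averaging preserves $P(\boldsymbol0)$, $\mathrm EP$ and the inequalities in (6). By convexity, it does not increase $\mathrm EP^2$ or $\mathrm E(I-P)^2$. □

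### 2.2 Adaptive sample sizes

Fábián et al. (2019) choose sample sizes in two stages, so we allow adaptivity. A *procedure of order $m$* receives the data of order $m$ and draws independent copies of the random vector one at a time. It may use auxiliary randomization. It stops after $\nu$ draws, where $\nu$ is bounded by an arbitrarily large constant, and returns an estimate $\widehat\pi$.

We call the procedure *distribution-free* if it is unbiased under every distribution compatible with the data. The next statement is an instance of the information inequality of Wolfowitz (1947).

**Proposition 3** *A distribution-free procedure of order $m$ with finite variance satisfies $\mathrm{Var}(\widehat\pi)\,\mathrm E\nu\ge V_m$.*

*Proof* Let $r=I-P$ be the residual of a minimizer in (4). It is bounded and orthogonal to all monomials of degree at most $m$, and $\mathrm Er^2=\mathrm E(Ir)=V_m$.

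For small $|\varepsilon|$, multiply the distribution by $1+\varepsilon r(\boldsymbol X)$. This preserves the data and changes $\pi$ to $\pi+\varepsilon V_m$. Let $r_j$ be the residual at the $j$th draw. Unbiasedness gives

$$\mathrm E\Big[\widehat\pi\prod_{j\le\nu}(1+\varepsilon r_j)\Big]=\pi+\varepsilon V_m .$$

Both sides are polynomials in $\varepsilon$. Comparing linear terms, we get $\mathrm E(\widehat\pi Z)=V_m$ with $Z=\sum_{j\le\nu}r_j$. Wald's identities give $\mathrm EZ=0$ and $\mathrm EZ^2=V_m\mathrm E\nu$. The Cauchy–Schwarz inequality now yields $V_m^2\le\mathrm{Var}(\widehat\pi)\,V_m\,\mathrm E\nu$. □

Equality is attained by averaging the optimal estimator of Sect. 2.1 over a sample of fixed size.

### 2.3 Three facts on polynomials

First, A. A. Markov's inequality states that a polynomial $S$ of degree at most $M$ satisfies

$$\max_{[0,n]}|S'|\le\frac{2M^2}{n}\max_{[0,n]}|S|. \tag{7}$$

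Second, let $\mathrm{Ch}_\ell$ be the Chebyshev polynomial of degree $\ell$. For $0<L<n$, put

$$Q_{\ell,L}(x)=\mathrm{Ch}_\ell\Big(\frac{n+L-2x}{n-L}\Big)\Big/\ \mathrm{Ch}_\ell\Big(\frac{n+L}{n-L}\Big).$$

The denominator equals $\cosh\big(2\ell\,\mathrm{artanh}\sqrt{L/n}\big)$. Since $\mathrm{Ch}_\ell$ is bounded by 1 in absolute value on $[-1,1]$ and is nondecreasing on $[1,\infty)$, we have

$$Q_{\ell,L}(0)=1,\qquad |Q_{\ell,L}|\le1\ \text{ on }[0,n],\qquad |Q_{\ell,L}|\le2e^{-2\ell\sqrt{L/n}}\ \text{ on }[L,n]. \tag{8}$$

Third, problem (4) can be solved exactly for uniform weights. Write $I(k)=\mathbf 1\{k=0\}$.

**Observation 4** *For $0\le m\le n-1$,*

$$e_m:=\min_{\deg P\le m}\sum_{k=0}^{n-1}\big(I(k)-P(k)\big)^2=\prod_{i=0}^m\frac{n-1-i}{n+i}.$$

*Moreover, $e_m\sim e^{-m^2/n}$ uniformly for $m\le2\sqrt n\log n$.*

*Proof* The discrete Chebyshev polynomials $h_j$, of degree $j$ and normalized by $h_j(0)=1$, are orthogonal on $\{0,\dots,n-1\}$. Their squared norms are

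$$\|h_j\|^2=\frac{(n-1-j)!\,(n+j)!}{(2j+1)\,((n-1)!)^2}$$

(Szegő 1975, Sect. 2.8). Thus $e_m=1-\sum_{j\le m}\|h_j\|^{-2}$. The stated product decreases by exactly $\|h_j\|^{-2}$ when $m$ passes from $j-1$ to $j$, which proves the identity.

The logarithm of the $i$th factor is $-(2i+1)/n+O((i+1)^2/n^2)$ in the stated range. Summation gives the asymptotic formula. □

## 3 The equicorrelated example

Write $\xi_i=\sqrt\rho\,\eta_0+\sqrt{1-\rho}\,\eta_i$ with independent standard normal $\eta_0,\dots,\eta_n$. Then $\xi_i>b$ is equivalent to $\eta_i>T$, where

$$T=\frac{b-\sqrt\rho\,\eta_0}{\sqrt{1-\rho}}.$$

Define $a$, $s$, $u$ and $u_n$ by

$$\overline\Phi(a)=\frac1n,\qquad s=\sqrt{\frac\rho{1-\rho}},\qquad \Phi(u)=p,\qquad \mathrm ET=a+su_n .$$

We have $a^2=2\log n+O(\log\log n)$. The density of $T$ is

$$f(t)=s^{-1}\psi\big((t-a)/s-u_n\big),$$

which is bounded and Lipschitz uniformly in $n$. Let $Y_k$ be the $k$th largest of $\eta_1,\dots,\eta_n$. Its density is $g_k=k\binom nk\overline\Phi^{\,k-1}\Phi^{n-k}\psi$.

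From now on, $\mu$ counts the indices with $\xi_i>b$. The case $k=1$ of the following observation is the classical limit theorem for equicorrelated maxima (Berman 1962).

**Observation 5** *We have $u_n\to u$. If $k=k_n\ge1$ and $(\log k)/a\to\tau\in[0,\infty)$, then $Y_k-a\to-\tau$ in probability, and $\mathrm P(\mu<k)\to\Phi(u+\tau/s)$.*

*Proof* For fixed real $x$, the number of $\eta_i$ exceeding $a-x$ is binomial. Its mean is $n\overline\Phi(a-x)=e^{xa+O(1)}$, because $\overline\Phi(t)\sim\psi(t)/t$. The ratio of this mean to $k$ tends to $0$ for $x<\tau$ and to $\infty$ for $x>\tau$. The first and second moment bounds give the assertion on $Y_k$.

Next,

$$\mathrm P(\mu<k)=\mathrm P(Y_k\le T)=\mathrm E\,\Phi\big(u_n+(a-Y_k)/s\big).$$

For $k=1$ the left-hand side is $p$, so $u_n\to u$. The general case follows. □

We need the distribution of the number of violations with and without conditioning:

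$$w_k=\mathrm P(\mu=k)\quad(0\le k\le n),\qquad v_k=\mathrm P(\mu=k\mid\xi_n=b)\quad(0\le k<n).$$

In particular, $w_0=p$ and $v_0=q$.

Given $\xi_n=b$, the variables $\eta_1,\dots,\eta_{n-1}$ remain independent standard normal, and independent of $T$. By Bayes' formula, $T$ then has density $f(t)\psi(t)/\big(\sqrt{1-\rho}\,\psi(b)\big)$. Integrating the binomial probabilities, we obtain

$$k\,w_k=\mathrm E\Big[f(Y_k)\frac{\overline\Phi(Y_k)}{\psi(Y_k)}\Big]\quad(k\ge1),\qquad v_k=\frac{\mathrm Ef(Y_{k+1})}{n\sqrt{1-\rho}\,\psi(b)}. \tag{9}$$

**Proposition 6** *The following statements hold.*

(a) $q\sim\psi(u)/\big(\sqrt\rho\,n\,\psi(b)\big)$, *and hence* $q=n^{-\rho}e^{O(\sqrt{\log n})}$.

(b) $v_k\sim q$ *uniformly for* $0\le k\le\log^6n$.

(c) *For each fixed* $\tau_0>0$, *there is* $c>0$ *such that* $w_k\ge c/(ak)$ *for* $1\le k\le e^{\tau_0a}$.

(d) *There is a constant* $A\ge1$ *such that* $w_k\ge n^{-A}$ *and* $n^{-A}\le v_k/q\le C$ *for all* $k$.

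*Proof* By Observation 5, the first $\lfloor\log^6n\rfloor+1$ order statistics all lie within $o(1)$ of $a$, with probability tending to 1. Hence $\mathrm Ef(Y_{k+1})\to\psi(u)/s$ uniformly for $k\le\log^6n$. With (9), this proves (b) and the first part of (a). The second part follows from $b=\sqrt{1-\rho}\,a+\sqrt\rho\,u_n$.

In (c), all the relevant $Y_k$ lie within $\tau_0+1$ of $a$, with probability tending to 1. On this interval, $f\ge c$ and $\overline\Phi/\psi\ge c/a$.

Finally, with probability tending to 1, every $Y_k$ lies in $[-2a,2a]$. There $f\ge e^{-Ca^2}$ and $\overline\Phi/\psi\ge c/a$. This gives the lower bounds in (d). The upper bound holds because $f$ is bounded. □

## 4 Estimating a gradient component with control variates

Let $V'_m$ be the optimal variance (4) for the events $\xi_j>b$ $(j<n)$, conditionally on $\xi_n=b$. Crude Monte Carlo has variance $V'_0=q(1-q)$.

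**Theorem 7** *Under Assumption 1, uniformly for $0\le m\le\sqrt n\log n$,*

$$V'_m\sim q\,e^{-m^2/n}.$$

The weights $v_k$ are nearly uniform on a short initial segment. A polynomial factor of negligible degree removes their variation elsewhere. Such factors are a standard localization device for Christoffel functions (Ivanov and Totik 1990; Totik 2000).

*Proof* Let $L=\log^6n$, $\ell=\lceil A\sqrt n/\log^2n\rceil$ and $Q=Q_{\ell,L}$. By (8), $|Q|\le2n^{-2A}$ on $[L,n]$. Apply Proposition 6(b) for $k\le L$, and Proposition 6(d) for $k>L$. We obtain a sequence $\varepsilon_n\to0$ such that

$$v_k\ge(1-\varepsilon_n)\,q\,Q(k)^2\quad\text{and}\quad v_kQ(k)^2\le(1+\varepsilon_n)\,q\qquad(0\le k<n). \tag{10}$$

Note that $QI=I$, because $Q(0)=1$. If $\deg P\le m$, the first inequality in (10) gives

$$\sum_kv_k\big(I(k)-P(k)\big)^2\ \ge\ (1-\varepsilon_n)\,q\sum_k\big(I(k)-P(k)Q(k)\big)^2\ \ge\ (1-\varepsilon_n)\,q\,e_{m+\ell}.$$

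By Observation 2, this is a lower bound on $V'_m$.

Conversely, suppose $m\ge\ell$, and let $P$ attain $e_{m-\ell}$. Then $PQ$ has degree at most $m$, so

$$V'_m\le\sum_kv_kQ(k)^2\big(I(k)-P(k)\big)^2\le(1+\varepsilon_n)\,q\,e_{m-\ell}.$$

In the stated range, $(m\pm\ell)^2/n=m^2/n+O(1/\log n)$. Observation 4 shows that both bounds are asymptotic to $qe^{-m^2/n}$. For $m<\ell$, the upper bound $V'_m\le q$ suffices, since $\ell^2/n\to0$. □

**Corollary 8** *Under Assumption 1, $V'_m/V'_0\to1$ whenever $m=o(\sqrt n)$. For any fixed $C_0>0$, the least order with relative variance $V'_m/q^2\le C_0$ is asymptotic to $\sqrt{\rho\,n\log n}$.*

*Proof* The first assertion is immediate. For the second, $V'_m$ is nonincreasing in $m$, and in the range of Theorem 7 we have

$$\log(V'_m/q^2)=\rho\log n-m^2/n+O(\sqrt{\log n}).$$ □

## 5 The estimators of Genz and Deák

In this section, all probabilities are conditional on $\xi_n=b$. Let $\mathcal E$ be the event $\xi_j\le b$ $(j<n)$, whose probability is $q$.

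At a uniformly distributed point of the unit cube, Genz's transformation generates $\xi_1,\xi_2,\dots$ successively from their conditional distributions, truncated at $b$. The integrand is

$$W=\prod_{j=0}^{n-2}\mathrm P(\xi_{j+1}\le b\mid\xi_1,\dots,\xi_j).$$

The procedure of Ambartzumian et al. (1998), with truncated normal proposals, yields the same estimator. By exchangeability, reordering the variables has no effect.

For Deák's estimator, write $(\xi_j-\rho b)_{j<n}=R\,B\boldsymbol U$. Here $BB^T$ is the conditional covariance matrix, $\boldsymbol U$ is uniform on the unit sphere, and $R$ is an independent chi variable with $n-1$ degrees of freedom. The integrand is $D=\mathrm P(\mathcal E\mid\boldsymbol U)$.

Both estimators are nonnegative and have mean $q$.

**Theorem 9** *Under Assumption 1, the second moment and the variance of Genz's estimator are asymptotic to $q/2$. Those of Deák's estimator are asymptotic to $q$.*

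*Proof* Since $q\to0$, it suffices to treat second moments.

Given $\mathcal E$, the density of $T$ is $fg_1/\int fg_1$. Under the density $g_1$, the bounded function $f$ tends in probability to $\psi(u)/s$. Thus the conditional law of $T$ differs from the law with density $g_1$ by $o(1)$ in total variation. Under $g_1$, the value of $\overline\Phi$ is the minimum of $n$ independent uniform variables. Consequently, given $\mathcal E$,

$$T-a\to0\ \text{ in probability},\qquad n\overline\Phi(T)\to\mathrm{Exp}(1)\ \text{ in distribution}. \tag{11}$$

Since $\psi/\overline\Phi=O(a)$ near $a$, we also have

$$\overline\Phi(t+x)=\overline\Phi(t)\big(1+O(a|x|)\big)\qquad(|t-a|\le1,\ |x|\le1/a). \tag{12}$$

*Genz's estimator.* The generated sequence has density $\mathbf 1_{\mathcal E}/W$ with respect to the normal law. The second moment is therefore $q\,\mathrm E(W\mid\mathcal E)$, with the expectation taken under the normal law. We show that this expectation tends to $1/2$.

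By the density formula preceding (9), $T$ is normal with variance $\rho$ and mean $t_0=(1-\rho)(a+su_n)$. Observing $\xi_j$ amounts to observing $T-\eta_j$. Put $S_j=\eta_1+\dots+\eta_j$. After $j$ observations, $T$ has conditional variance $\rho/(1+\rho j)$ and conditional mean

$$t_j=\frac{t_0+\rho jT-\rho S_j}{1+\rho j}.$$

It follows that

$$W=\prod_{j=0}^{n-2}\Phi(x_j),\qquad x_j=t_j\Big(1+\frac{\rho}{1+\rho j}\Big)^{-1/2}.$$

Let $J=\lceil a^6\rceil$. Let $\mathcal G$ be the event that $|S_j|/j\le\sqrt a$ for all $j\ge1$, and $|S_j|/j\le a^{-2}$ for all $j\ge J$. Doob's inequality for the reverse martingale $S_j/j$ gives $\mathrm P(\mathcal G^c)\le a^{-1}+a^{-2}$. Moreover,

$$\mathrm P(\mathcal G^c\mid\mathcal E,T)\le\mathrm P(\mathcal G^c)\big/\Phi(T)^{n-1}.$$

By (11), the denominator is bounded away from zero in probability. Hence $\mathrm P(\mathcal G\mid\mathcal E)\to1$.

Suppose that $\mathcal G$ holds and $|T-a|\le1$. Then $t_j\ge\min(t_0,T)-\sqrt a$, so $x_j\ge(1-\rho)a/2$ for all $j$. The product of the first $J$ factors of $W$ is at least $1-J\,\overline\Phi((1-\rho)a/2)$, which tends to 1. For $j\ge J$ we have $x_j=T+O(a^{-2})$, and (12) gives $\overline\Phi(x_j)=\overline\Phi(T)(1+O(1/a))$.

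Thus $W-e^{-n\overline\Phi(T)}\to0$ in probability, given $\mathcal E$. Since $0\le W\le1$, relation (11) yields

$$\mathrm E(W\mid\mathcal E)\to\int_0^\infty e^{-2x}\,dx=\frac12 .$$

*Deák's estimator.* Clearly $\mathrm ED^2\le q$. Let $R'$ be an independent copy of $R$. Then $\mathrm ED^2$ is the probability that both radii give a point of $\mathcal E$ in the same direction $\boldsymbol U$.

Put $\varepsilon=n^{-1/4}$, and let $\mathcal E_\varepsilon$ be the event

$$R\,(B\boldsymbol U)_j\le(1-\varepsilon)(1-\rho)b\qquad(j<n).$$

Since $b>0$, both points belong to $\mathcal E$ whenever $\mathcal E_\varepsilon$ holds and $R'\le R/(1-\varepsilon)$. Gaussian concentration gives $\mathrm P(|R-\mathrm ER|>x)\le2e^{-x^2/2}$. Taking $x=\varepsilon\,\mathrm ER/3$, we get

$$\mathrm ED^2\ge\mathrm P(\mathcal E_\varepsilon)-4e^{-c\sqrt n}.$$

The last term is $o(q)$. The event $\mathcal E_\varepsilon$ says that $\eta_j\le T-\delta$ for all $j<n$, where $\delta=\varepsilon\sqrt{1-\rho}\,b=o(1/a)$. By (11) and (12),

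$$\frac{\mathrm P(\mathcal E_\varepsilon)}q=\mathrm E\Big[\Big(\frac{\Phi(T-\delta)}{\Phi(T)}\Big)^{n-1}\ \Big|\ \mathcal E\Big]\to1 .$$ □

## 6 Consequences for the randomized scheme

Suppose that $F(\boldsymbol z)=p$ is known exactly. A componentwise estimate based on (2) has the form $G_i=-\psi(b)\,\widehat q_i/p$. Let $N_i$ be the expected number of points used for $\widehat q_i$, and let $N=\sum_iN_i$.

A *randomized cubature* of Genz's integrand is a finite sum $\sum_j\lambda_jW_j$, where each $W_j$ is distributed as Genz's estimator. The weights $\lambda_j\ge0$ may be random, but are independent of the evaluations and satisfy $\mathrm E\sum_j\lambda_j=1$. Only evaluations with positive weight are counted. We use the same term for Deák's integrand.

The evaluations may depend on one another arbitrarily. The definition thus includes randomly shifted lattice rules and Deák's random orthonormal systems. It also allows a random choice of coordinates with unbiased rescaling; see Csizmás et al. (2024) for random coordinate descent in this context.

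**Corollary 10** *Let Assumption 1 hold, and let a componentwise estimate satisfy* (3) *with some $\sigma>0$, possibly depending on $n$.*

(a) *If each $\widehat q_i$ comes from a distribution-free procedure of order $m\le\sqrt n\log n$, then*
$$\sigma^2N\ge(1-o(1))\,\frac nq\,e^{-m^2/n}.$$

(b) *If each $\widehat q_i$ is a randomized cubature of Genz's integrand, then*
$$(1+\sigma^2)N\ge(1-o(1))\,\frac n{2q}.$$
*For Deák's integrand, the same holds with $n/q$ in place of $n/(2q)$.*

*Here $n/q=n^{1+\rho+o(1)}$.*

*Proof* Condition (3) reads $n^{-1}\sum_i\mathrm{Var}(\widehat q_i)\le\sigma^2q^2$. We also have $\sum_i1/N_i\ge n^2/N$.

In (a), Proposition 3 gives $\mathrm{Var}(\widehat q_i)\ge V'_m/N_i$. Hence $\sigma^2q^2\ge nV'_m/N$, and Theorem 7 applies.

In (b), drop the nonnegative cross terms and use the Cauchy–Schwarz inequality:

$$\mathrm E\widehat q_i^{\,2}\ \ge\ \mathrm EW_1^2\cdot\mathrm E\sum_j\lambda_j^2\ \ge\ \mathrm EW_1^2/N_i .$$

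Hence $(1+\sigma^2)q^2\ge n\,\mathrm EW_1^2/N$, and Theorem 9 applies. The proof for Deák's integrand is identical. □

Theorem 10 of Fábián et al. (2019) guarantees a relative decrease per line search proportional to $1/(1+\sigma^2)$. So $(1+\sigma^2)N$ measures the sampling effort per unit of guaranteed progress. At our point it is at least $n^{1+\rho-o(1)}$ for all the above procedures with $m=O(\sqrt n)$. No choice of $\sigma$ avoids this.

**Remark 11** The factor $n^\rho$ is due to the procedures. To see this, draw $\eta_1,\dots,\eta_n$, and let $i^\star$ be the index of the largest. Take the vector with entry $f(Y_1)/\sqrt{1-\rho}$ in position $i^\star$ and zeros elsewhere. By (2) and (9), it is an unbiased estimate of $\nabla F$, and its second moment is $(1+o(1))\,n\|\nabla F\|^2$. Thus $O(n)$ points meet (3) for fixed $\sigma$. This estimator exploits the common factor, as the general-purpose procedures do not.

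## 7 Estimating and bounding the function value

We return to the unconditional events $\xi_i>b$ $(i\le n)$, for which $\pi=p$. The transition again occurs near $m=\sqrt n$, but over a wider range of orders.

**Theorem 12** *Let Assumption 1 hold, and let $1\le m=m_n\le n$ satisfy*

$$\frac{\max\{\log(n/m^2),\,0\}}{\sqrt{2\log n}}\to\tau\in[0,\infty].$$

*Put $p_\tau=\Phi\big(\Phi^{-1}(p)+\tau\sqrt{(1-\rho)/\rho}\,\big)$, with $p_\infty=1$. Then*

$$V_m\to p\Big(1-\frac p{p_\tau}\Big)\qquad\text{and}\qquad\overline\pi_m\to p_\tau .$$

*If $\tau>0$, then $\underline\pi_m=0$ for all large $n$.*

In particular, for $m\le n^{1/2-\varepsilon}$, the optimal variance tends to the crude variance $p(1-p)$. The interval between the best bounds then tends to $[0,1]$.

The proof rests on the fact that a polynomial of bounded mean absolute value is nearly constant near zero.

**Observation 13** *Let $0<\tau<\infty$ and $K=n/m^2$. If $\deg P\le m$ and $\mathrm E|P(\mu)|\le2$, then*

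$$|P(k)-P(0)|\le C/\log n\qquad(0\le k\le K/\log^6n),$$

*where $C$ does not depend on $P$.*

*Proof* We have $\log K\sim\tau a$. Put $\ell=\lceil Am\log n\rceil$, $Q=Q_{\ell,K}$ and $S=PQ$. By (8), $|Q|\le2n^{-2A}$ on $[K,n]$. Proposition 6(c) and (d), together with $w_0=p$, give

$$\sum_{k=0}^n|S(k)|\le2\max_k\frac{|Q(k)|}{w_k}\le CaK .$$

Let $H=\max_{[0,n]}|S|$ and $\Delta=n/(4(m+\ell)^2)$. Then $cK/\log^2n\le\Delta\le n/4$, so $\Delta\to\infty$.

By (7), $|S'|\le H/(2\Delta)$. Hence $|S|\ge H/2$ on a subinterval of $[0,n]$ of length $\Delta$, which contains at least $\Delta/2$ integers. It follows that $H\Delta/4\le CaK$, so $H\le C\log^3n$.

For $k\le K/\log^6n$, applying (7) to $S$ and to $Q$ gives

$$|S(k)-P(0)|\le\frac{kH}{2\Delta}\le\frac C{\log n},\qquad |Q(k)-1|\le\frac k{2\Delta}\le\frac C{\log^4n}.$$

Since $|P(0)|\le2/p$, the assertion follows from $P=S/Q$. □

*Proof of Theorem 12* By (5), the statement on $V_m$ is equivalent to $\Lambda_m\to p_\tau$. We use Observation 2 throughout.

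First let $0<\tau<\infty$, and take $Q=Q_{\lfloor m/2\rfloor,\,K\log n}$. Then $Q$ is feasible for $\Lambda_m$, and $Q^2$ is feasible for $\overline\pi_m$. By (8) and Observation 5,

$$\max\{\Lambda_m,\overline\pi_m\}\le\mathrm EQ(\mu)^2\le\mathrm P(\mu\le K\log n)+o(1)\to p_\tau .$$

Conversely, the constant 1 is feasible in both problems. An optimal polynomial in either problem therefore satisfies $\mathrm E|P|\le1$, and also $P(0)\ge1$. Observations 13 and 5 give

$$\min\{\Lambda_m,\overline\pi_m\}\ge(1-o(1))\,\mathrm P(\mu\le K/\log^6n)\to p_\tau .$$

Suppose that $\underline\pi_m>0$. Then some $P\le I$ has $\mathrm EP>0$. This forces $P(0)>0$, and we may rescale to $P(0)=1$. Now $\mathrm E|P|=2p-\mathrm EP\le2$. Observation 13 gives $P(1)>0$ for large $n$, contradicting $P\le I$.

Finally, $\Lambda_m$ and $\overline\pi_m$ lie in $[p,1]$ and are nonincreasing in $m$, while $\underline\pi_m\ge0$ is nondecreasing. For $\tau=0$ or $\tau=\infty$, compare $m$ with $\lceil\sqrt n\,e^{-\tau'a/2}\rceil$ for fixed $\tau'\in(0,\infty)$, and let $\tau'\to\tau$. □

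### 7.1 On approximate inclusion–exclusion

Linial and Nisan (1990) identified $\sqrt n$ as the critical order for approximating the probability of a union of arbitrary events. Kahn et al. (1996) and Sherstov (2009) showed that the worst-case error decays exponentially in $m^2/n$, up to logarithmic factors in the exponent. Feldman and Kothari (2015) gave an exchangeable distribution under which approximating a disjunction in mean requires degree of order $\sqrt n$. The use of Markov's inequality in Observation 13 follows Nisan and Szegedy (1994).

The scales $\sqrt n$ and $m^2/n$ are therefore known from the worst case. Theorems 7 and 12 show that they already govern normal distributions with any fixed positive common correlation, and give the exact limits.

No system of $n$ events is much harder than ours. Choosing $P=Q_{m,1}(\mu)$ in (4) gives $V_m\le4e^{-4m/\sqrt n}$ for every distribution. So order $O(\sqrt n)$ always suffices to halve the variance at a fixed level $p$. In our example, halving it requires order $\sqrt n\,e^{-O(\sqrt{\log n})}$.

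## 8 Conclusion and discussion

Under Assumption 1, conditioning as in (2) turns an event of fixed probability into one of probability $n^{-\rho+o(1)}$. The integrands of Genz and Deák recover at most a factor of two in variance. Control variates of order $o(\sqrt n)$ recover asymptotically nothing. This applies to every bound that can be written as a polynomial of that degree in the indicators, so finding sharper bounds of low order cannot remove the obstacle.

The results are asymptotic in $n$, with $\rho$ and $p$ fixed. They are compatible with good performance in moderate dimensions, or when $p\to1$ in a fixed dimension. They do not cover deterministic adaptive cubature, the hybrid estimator of Gassmann (1988), exponential tilting (Botev 2017), or control variates using the values of the $\xi_i$ rather than the indicators. Remark 11 suggests that estimators which integrate out dominant common factors, and serve all gradient components from one sample, are a more promising way to reduce the sampling effort of the randomized scheme.
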